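# Distributed Parameter Estimation When Almost Every Node Is Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that an Ising model on a lattice of dimension at least two can be learned from an arbitrarily small random fraction of its sites, the same sites being hidden in every sample. If the couplings are bounded away from zero, all fields and couplings are recovered in polynomial time, at any fixed temperature, up to sign changes of the hidden spins. The proof rests on a graph condition under which a local marginal determines hidden nodes that have no conditionally independent views.

## 1 Introduction

Markov random fields (MRFs) on lattices are standard models of spatial systems. Such systems are seldom measured everywhere: sensors occupy a small fraction of the sites, and the other sites are never seen. It is then unclear whether the parameters can be estimated at all, let alone by local computations.

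For fully observed models, Mizrahi, Denil and de Freitas [1] explained when local estimation works. Their *Strong LAP Condition* ensures that a clique has the same parameter in a small marginal as in the joint distribution. It unifies the LAP algorithm [2] and the consensus estimators of Liu and Ihler [3]. They name latent variables as an important open direction. When observations are sparse, the hidden sites form a giant loopy cluster, most edges have two hidden endpoints, and summing out the cluster generally couples all the observed sites that touch it.

In this paper we show that on lattices any positive density of observations is enough. Let $d\ge2$, and observe each site of the $d$-dimensional lattice independently with probability $\rho>0$. We prove three statements about models with untied parameters.

- Every nearest-neighbour model with invertible edge matrices is determined by its observed marginal, up to relabelling the states of hidden sites (Theorem 16). This covers all Ising and Potts models with non-zero couplings.
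- For Ising models on $n$ sites, with bounded parameters and couplings bounded away from zero, all parameters can be learned to accuracy $\varepsilon$ in time $\mathrm{poly}(n)/\varepsilon^2$ (Theorem 17a).
- All but an arbitrarily small fixed fraction of those parameters can be learned from $O(\varepsilon^{-2}\log n)$ samples, in linear time, by sub-problems of bounded radius that never communicate (Theorem 17b).

These statements do not assume correlation decay, ferromagnetism or generic parameters. Their common source is the *Latent LAP Condition*, illustrated in Figure 1.

```
. . . . . . . . . . . . . . .
. . . . s . . . . . s . . . .
. . . s 1 s . . . s 2 s . . .
. . s 1 1 1 s . s 2 2 2 s . .
. s 1 1 1 1 1 v 2 2 2 2 2 s .
. . s 1 1 1 s . s 2 2 2 s . .
. . . s 1 s . . . s 2 s . . .
. . . . s . . . . . s . . . .
. . . . . . . . . . . . . . .
```

**Figure 1:** Two regions whose boundaries meet only at the hidden site $v$. Observed sites (not marked) are scattered throughout. If those in each region give unbiased estimates of every function of its boundary, then the functions that both regions can estimate are the functions of $x_v$. Observed sites in the exterior are used to test whether two estimates agree.

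## 2 Background

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph of bounded degree, each of whose nodes carries a variable with $k$ states. We write $\mathcal N[u]$ for $u$ together with its neighbours, and $\partial R$ for the nodes outside $R$ that have a neighbour in $R$. All MRFs are strictly positive. A *pairwise model* has the form

$$p(\mathbf x)\propto\prod_{u}\psi_u(x_u)\prod_{uw\in\mathcal E}\psi_{uw}(x_u,x_w),\tag{1}$$

and is *non-degenerate* if every $k\times k$ matrix $\psi_{uw}$ is invertible. On an infinite graph, $p$ may be any Gibbs measure, meaning that (1) gives the law of each finite set conditionally on its complement.

The Ising model has $x_u\in\{\pm1\}$ and

$$p(\mathbf x\mid\theta)\propto\exp\Big(\sum_u h_ux_u+\sum_{uw\in\mathcal E}J_{uw}x_ux_w\Big).$$

It is non-degenerate when no coupling is zero. Let $\Theta(\alpha,\beta)$ be the set of $\theta=(h,J)$ with $|h_u|\le\beta$ and $\alpha\le|J_{uw}|\le\beta$. The *parameters at* $u$ are $h_u$ and the couplings on the edges at $u$.

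The graph and the observed set $O\subseteq\mathcal V$ are known, and the data are $N$ independent copies of $\mathbf x_O$. Let $\sigma\in\{\pm1\}^{\mathcal V}$ equal $1$ on $O$. Then $\theta^\sigma=(\sigma_uh_u,\ \sigma_u\sigma_wJ_{uw})$ gives the same observed law as $\theta$, so the most one can recover is $\theta^\sigma$ for some such $\sigma$. For functions, $\|\cdot\|$ denotes the supremum norm.

### 2.1 Distributed estimation

The conditional estimator of Mizrahi *et al.* [1] reads the normalised potentials at $u$ from the conditional law of $x_u$. In the Ising case,

$$\frac12\log\frac{p(x_u=+1,\mathbf z)}{p(x_u=-1,\mathbf z)}=h_u+\sum_{w}J_{uw}z_w,\tag{2}$$

where $\mathbf z$ ranges over configurations of the neighbours of $u$. It therefore suffices to recover the marginal on $\mathcal N[u]$. In our setting this set typically contains no observed node.

### 2.2 Estimation with hidden nodes

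Hidden nodes make basic questions about general MRFs computationally hard [4]. The classical positive tool is the uniqueness of three-way decompositions [5, 6], which recovers a hidden variable from three views that are independent given its value. This tool underlies the learning of latent trees [7], and Chaganty and Liang [8] combine it with composite likelihood. Park, Yang and Shin [9], whose work is closest to ours, create such views by conditioning on known nodes and recover hidden nodes one after another. We also proceed sequentially.

Other results cover isolated hidden nodes [10], locally tree-like graphs with correlation decay [11], and entries that go missing independently in each sample [12]. Bresler, Koehler and Moitra [13] ask which natural families of latent Ising models can be learned efficiently. They give an algorithm for ferromagnets whose observed marginals have bounded Markov blankets.

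### 2.3 Zero forcing

**Definition 1 (Forcing).** Colour a set of nodes blue and the others white. A blue node $u$ with exactly one white neighbour $w$ may *force* $w$, turning it blue. A set $B$ *forces $Z$ from $R$* if, starting with $B$ blue, some sequence of such steps turns all of $Z$ blue and has all its forcing nodes $u$ in $R$.

Enlarging $B$ preserves this property, since steps whose target is already blue can be dropped.

Zero forcing was introduced in the study of minimum rank [14] and, under the name infection, in quantum control. Burgarth and Maruyama [15] use it to identify a Hamiltonian from dynamics measured on a forcing set. Curtis *et al.* [16] study random initial sets. For static data, forcing alone does not give identifiability: one end of a path forces the whole path, yet the law of that spin is a single number.

## 3 Contributions of this paper

Three-view methods work at any temperature, but they require the hidden node, together with nodes already known, to separate its views. In a sparsely observed lattice the neighbours of a typical hidden site are joined by short hidden paths, so this separation fails. Such lattices are not locally tree-like, and their observed marginals generally have unbounded Markov blankets. To our knowledge, neither identifiability for all non-degenerate parameters nor polynomial-time learning was known in this regime.

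We allow the views to be separated by large hidden surfaces. Section 4 shows that a node where two such surfaces touch can be recovered when three linear maps are onto. It then shows that zero forcing certifies this for all non-degenerate parameters at once, and that the recovery can be carried out stably by linear programming. Section 5 constructs the surfaces around every site of a randomly observed lattice.

Several ingredients have precedents. Our proxies resemble the bridge functions of proximal causal inference [17], and our rank condition is analogous to injectivity of a region in a tensor network [18]. Recovering components as idempotents of a commutative algebra is a classical device. Section 5.2 adapts the critical droplet argument of bootstrap percolation [19, 20]. The treatment of rare bad regions in a second stage follows Beck [21].

## 4 Latent LAP argument

In this section the graph is arbitrary. A *window* is a finite set $\mathcal A\subseteq\mathcal V$, and $Y=O\cap\mathcal A$ is its observed part.

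**Definition 2 (Split).** A *split* at a hidden node $v$, inside $\mathcal A$, is a partition $\mathcal V=R_1\cup R_2\cup R_3\cup S$ with $R_1\cup R_2\cup S\subseteq\mathcal A$, such that $S_1=\partial R_1$ and $S_2=\partial R_2$ satisfy

$$S_1\cup S_2=S,\qquad S_1\cap S_2=\{v\}.$$

We put $S_3=S$ and $Y_i=Y\cap(R_i\cup S_i)$, and let $\mathcal F_i$ be the space of real functions of $\mathbf x_{Y_i}$.

The sets $Y_i$ cover $Y$ and may overlap on $S$. Write $\overline F=\mathbb E[F\mid\mathbf x_S]$. No edge joins two different regions $R_i$. Hence, for $g_i\in\mathcal F_i$, the function $\overline{g_i}$ depends only on $\mathbf x_{S_i}$, and

$$\overline{g_1g_2g_3}=\overline{g_1}\;\overline{g_2}\;\overline{g_3}.\tag{3}$$

**Definition 3 (Transparency).** A split is *transparent* for $p$ if, for $i=1,2,3$, every function $f$ of $\mathbf x_{S_i}$ equals $\overline g$ for some $g\in\mathcal F_i$. We call $g$ a *proxy* for $f$.

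For a configuration $y$ of $Y$, let $1_{y_i}\in\mathcal F_i$ be the indicator that $\mathbf x$ agrees with $y$ on $Y_i$.

**Proposition 4.** *Let $p$ and $p'$ be MRFs on $\mathcal G$ with the same marginal on $Y$. If a split at $v$ is transparent for $p$, then their marginals on $Y\cup\{v\}$ agree after a permutation of the states of $v$.*

*Proof.* By (3), the form $P(g_1,g_2,g_3)=\mathbb E[g_1g_2g_3]$ depends on its $i$-th argument only through $\overline{g_i}$. Under $p$, the products of the other two barred arguments span all functions of $\mathbf x_S$. Since $p$ is positive, $P$ has rank $k^{|S_i|}$ in its $i$-th argument. The form is the same under $p'$, so there too the map $g_i\mapsto\overline{g_i}$ has rank $k^{|S_i|}$. Thus the split is transparent for both models.

We now describe the joint marginal using only the marginal on $Y$. For a function $F$ of $\mathbf x_{Y_1\cup Y_2}$, write $F\equiv0$ if $\mathbb E[Fg_3]=0$ for all $g_3\in\mathcal F_3$. By (3) and linearity, $\mathbb E[Fg_3]=\mathbb E[\overline F\,\overline{g_3}]$. Transparency for $i=3$ then shows that $F\equiv0$ if and only if $\overline F=0$.

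Call a pair $(g_1,g_2)$ *matched* if $g_1-g_2\equiv0$. The common function $\overline{g_1}=\overline{g_2}$ depends only on $\mathbf x_{S_1}$, and also only on $\mathbf x_{S_2}$. It is therefore a function $\phi(x_v)$. By transparency every $\phi$ arises from a matched pair. We can thus choose $k$ matched pairs $(g_1^a,g_2^a)$ with

$$g_1^a\not\equiv0,\qquad g_1^ag_2^b-1\{a=b\}\,g_1^a\equiv0\qquad(1\le a,b\le k).$$

For any such choice, the functions $\phi^a$ are $k$ non-zero indicators with disjoint supports. So they are the indicators of the $k$ states, in some order.

Given $a$ and $y$, choose $g\in\mathcal F_2$ with $g-g_1^a1_{y_2}\equiv0$. This is possible because $\phi^a\,\overline{1_{y_2}}$ is a function of $\mathbf x_{S_2}$. By (3),

$$\mathbb E[1_{y_1}\,g\,1_{y_3}]=\mathbb E\big[\phi^a(x_v)\,1\{\mathbf x_Y=y\}\big].$$

All choices were specified through the marginal on $Y$, so they are valid for both models, and the left side is the same for both. ∎

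The case $S=\{v\}$ is the classical three-view situation. For generic parameters, transparency has an exact description in terms of paths.

**Proposition 5.** *On a finite graph, a split is transparent for almost every pairwise model if, for each $i$, there are $|S_i|$ vertex-disjoint paths from $S_i$ to $Y_i$ within $R_i\cup S_i$. Otherwise it is transparent for no model.*

*Proof.* Given the paths for $i$, put invertible matrices on their edges and constant matrices on all other edges. The paths become independent Markov chains. On functions of their endpoints in $Y_i$, the map $g\mapsto\overline g$ is then a tensor product of invertible matrices. So some maximal minor of this map, which is a rational function of the potentials, is not identically zero.

If the paths do not exist, Menger's theorem gives a set $X$ with $|X|<|S_i|$ that separates $Y_i$ from $S_i$. The map $g\mapsto\overline g$ factors through the functions of $\mathbf x_X$, so it is not onto. ∎

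A generic statement says nothing about a particular model and gives no uniform bound on the proxies. Zero forcing removes both limitations.

**Proposition 6.** *Consider a non-degenerate pairwise model and $t$ forcing steps that lead from a finite set $B_0$ to $B_t$. Let $T$ be the set of forcing nodes. There is a linear map $\Phi$ from functions of $\mathbf x_{B_t}$ to functions of $\mathbf x_{B_0}$, computed from the potentials at the nodes of $T$, such that*

$$\mathbb E[\Phi f\mid\mathbf x_{\mathcal V\setminus T}]=\mathbb E[f\mid\mathbf x_{\mathcal V\setminus T}].\tag{4}$$

*For Ising models $\theta,\theta'\in\Theta(\alpha/2,2\beta)$, the operator norms satisfy*

$$\|\Phi_\theta\|\le\kappa^t,\qquad\|\Phi_\theta-\Phi_{\theta'}\|\le t\kappa^t\|\theta-\theta'\|_\infty,$$

*where $\kappa\ge1$ depends only on $\alpha$, $\beta$ and the maximum degree.*

*Proof.* Consider one step, in which $u\in B$ forces $w$. A configuration $z$ of $B\setminus\{u\}$ fixes every neighbour of $u$ except $w$. The matrix

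$$L_z(a,b)=p(x_u=b\mid x_w=a,z)$$

is $\psi_{wu}$ multiplied on each side by a positive diagonal matrix, so it is invertible. Given $f(x_u,x_w,z)$, put

$$f'(a,z)=\sum_bL_z(a,b)f(b,a,z),\qquad(\Phi f)(\cdot,z)=L_z^{-1}f'(\cdot,z).$$

Then $\Phi f$ is a function of $(x_u,z)$. Conditionally on all variables except $x_u$, both $f$ and $\Phi f$ have expectation $f'(x_w,z)$. Composing these maps in reverse order and using the tower property gives (4).

For Ising models, $|\det L_z|=\frac12|\tanh(H+J_{uw})-\tanh(H-J_{uw})|$, where the local field $H$ is bounded. This determinant is bounded away from zero. So each one-step map is bounded and Lipschitz in $\theta$, with a uniform constant $\kappa$. The stated bounds follow by multiplying and telescoping. ∎

**Definition 7 (Latent LAP Condition).** A window $\mathcal A$ satisfies the *Latent LAP Condition* for a hidden node $v$ if there is a split at $v$ inside $\mathcal A$ such that, for $i=1,2,3$, the set $Y_i$ forces $S_i$ from $R_i$ without colouring any node outside $\mathcal A$.

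The condition involves only the graph and the observed set. It is preserved when $\mathcal A$ grows and when nodes other than $v$ are added to $O$.

**Theorem 8 (Latent LAP Argument).** *Let $Q\subseteq\mathcal A$, and suppose $\mathcal A$ satisfies the Latent LAP Condition for every hidden node of $Q$. Let $p$ be a non-degenerate pairwise model, and let $p'$ be any MRF on $\mathcal G$ with the same marginal on $Y$. Then the marginals on $Y\cup Q$ agree after a permutation of the states of each hidden node of $Q$. In particular, if $\mathcal N[u]\subseteq Q$, the conditional laws at $u$ agree after this relabelling.*

*Proof.* Let $v\in Q$ be hidden and let $f$ be a function of $\mathbf x_{S_i}$. Apply Proposition 6 with $B_0=Y_i$. Since $T\subseteq R_i$ is disjoint from $S$, equation (4) gives $\overline{\Phi f}=f$. The split is therefore transparent, and Proposition 4 applies. Relabel $v$ in $p'$, add it to $O$, and repeat with the next hidden node of $Q$. ∎

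### 4.1 Stability and computation

For Ising models the argument becomes an estimator whose cost is only exponential in the size of the window. This dependence matters, since some of our windows will have size of order $\log n$.

**Theorem 9.** *There is a constant $C$, depending only on $\alpha$, $\beta$ and the maximum degree, with the following property. Let $\theta\in\Theta(\alpha,\beta)$, let $\mathcal A$ and $Q$ be as in Theorem 8 with their splits given, and put $m=|\mathcal A|$. Suppose we are given $0<\delta\le e^{-Cm|Q|}$ and a table $\hat p$, possibly signed, within $\ell_1$ distance $\delta$ of the marginal on $Y$. Then in time $e^{Cm}\,\mathrm{polylog}(1/\delta)$ we can deterministically compute a table within $\ell_1$ distance $e^{Cm|Q|}\delta$ of the marginal of $\theta^\sigma$ on $Y\cup Q$, for some signs $\sigma$ on $Q\setminus O$.*

*Proof.* Consider first one hidden node $v$. Choose $K=e^{O(m)}$ so that $2^m\le K$, $\kappa^m\le K$, and every configuration of $S$ has probability at least $1/K$. The last requirement can be met because all single-site conditional probabilities are bounded below. By Proposition 6, every function $f$ of $\mathbf x_{S_i}$ has a proxy of norm at most $K\|f\|$.

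We write $\approx$ for equality up to $K^{O(1)}\delta$, with an absolute exponent, and assume that $\delta$ is below a sufficiently large absolute power of $1/K$. Let $\hat{\mathbb E}$ denote summation against $\hat p$. For a function $F$ of $\mathbf x_{Y_1\cup Y_2}$ define

$$\|F\|_*=\max_{g_3\in\mathcal F_3,\ \|g_3\|\le1}\hat{\mathbb E}[Fg_3]=\sum_z\big|\hat{\mathbb E}[F\,1\{\mathbf x_{Y_3}=z\}]\big|.$$

Then

$$\|F\|_*\le\|\overline F\|+\delta\|F\|,\qquad\|\overline F\|\le K^2\big(\|F\|_*+\delta\|F\|\big).\tag{5}$$

Both bounds follow from $\mathbb E[Fg_3]=\mathbb E[\overline F\,\overline{g_3}]$. For the second, take $g_3$ to be a proxy for the indicator of one configuration of $S$. So for functions of norm $K^{O(1)}$, we have $\|F\|_*\approx0$ if and only if $\overline F\approx0$.

*Step 1: a non-constant function of $x_v$.* Maximise $\hat{\mathbb E}[g_11\{\mathbf x_{Y_3}=z\}]$ over $z$ and over $(g_1,g_2)\in\mathcal F_1\times\mathcal F_2$, subject to

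$$\|g_1\|,\|g_2\|\le2K,\qquad\|g_1-g_2\|_*\le4K\delta,\qquad|\hat{\mathbb E}g_1|\le2K\delta.$$

The function $x_v-\mathbb Ex_v$ has norm between $1$ and $2$. Its proxies are feasible, and by (5) they satisfy $\|g_1\|_*\ge K^{-2}/2$. The feasible set is symmetric and $z$ takes at most $K$ values, so the optimum is at least $K^{-3}/2$.

Fix a maximiser. By (5), $\overline{g_1}\approx\overline{g_2}$ and $\|\overline{g_1}\|\ge K^{-3}/2-2K\delta$. Let $\phi(x_v)=a+bx_v$ be $\overline{g_1}$ with all other spins of $S_1$ set to $+1$. Those spins are not arguments of $\overline{g_2}$. Hence $\overline{g_2}\approx\phi$, and so $\overline{g_1}\approx\phi$. We have

$$|a|+|b|=\|\phi\|\le2K,\qquad\mathbb E\phi\approx0,\qquad\|\phi\|\le|\mathbb E\phi|+2|b|.$$

It follows that $|b|\ge K^{-3}/8$.

*Step 2: normalisation.* Minimise $\|g_1g_2-\lambda g_1-\mu\|_*$ over $|\lambda|,|\mu|\le4K^2$. Since $\phi^2=2a\phi+b^2-a^2$, equations (3) and (5) show that the minimum is $\approx0$. The minimiser therefore satisfies

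$$(2a-\lambda)\phi+(b^2-a^2-\mu)\approx0$$

at both values of $x_v$. Subtracting the two equations and using the lower bound on $|b|$ gives $\lambda\approx2a$, and then $\mu\approx b^2-a^2$. Thus

$$\gamma=\frac{g_1-\lambda/2}{\sqrt{\mu+\lambda^2/4}}\in\mathcal F_1$$

has norm $K^{O(1)}$ and satisfies $\overline\gamma\approx\sigma_vx_v$, where $\sigma_v=\operatorname{sign}b$.

*Step 3: the joint table.* For each $y$, minimise $\|\gamma1_{y_2}-g\|_*$ over $g\in\mathcal F_2$ with $\|g\|\le K$. A proxy for $\sigma_vx_v\overline{1_{y_2}}$ is feasible and has value $\approx0$. So the minimiser satisfies $\overline g\approx\sigma_vx_v\overline{1_{y_2}}$. By (3),

$$\nu(y):=\hat{\mathbb E}[1_{y_1}\,g\,1_{y_3}]\approx\sigma_v\mathbb E[x_v1\{\mathbf x_Y=y\}].$$

Output $\frac12(\hat p(y)+s\,\nu(y))$ as the probability that $\mathbf x_Y=y$ and $\sigma_vx_v=s$.

These steps solve $K^{O(1)}$ linear programs of size $K^{O(1)}$. Rounding to $O(m+\log(1/\delta))$ bits adds errors of the same order as those above. We have shown that, for an absolute constant $c$, an input error $\delta\le K^{-c}$ gives an output error at most $K^c\delta$ in $\ell_1$.

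The flipped model still lies in $\Theta(\alpha,\beta)$, so we may add $v$ to $O$ and repeat. After at most $|Q|$ rounds the error is at most $K^{c|Q|}\delta$. ∎

**Remark 10 (Aligning signs).** Suppose $\mathcal A_0$ satisfies the Latent LAP Condition for $v$, and put $\nu_v(y)=\mathbb E[x_v1\{\mathbf x_{O\cap\mathcal A_0}=y\}]$. A proxy $g$ for $x_v$ gives $1=\mathbb E[gx_v]\le\|g\|\,\|\nu_v\|_1$, so $\|\nu_v\|_1\ge\kappa^{-|\mathcal A_0|}$. Any run of Theorem 9 that recovers $v$ from a window containing $\mathcal A_0$ yields an estimate of $\sigma_v\nu_v$. If two runs have error below $\kappa^{-|\mathcal A_0|}/4$, they chose the same sign exactly when these estimates are within $\kappa^{-|\mathcal A_0|}$ of each other in $\ell_1$. We can therefore flip $v$ in one output to agree with the other.

## 5 Lattice LAP

We now take $\mathcal G=\mathbb Z^d$ with $d\ge2$. Distances are $\ell_1$ distances, and $B(c,r)$ is the closed ball with centre $c$ and radius $r$. Local statements carry over to any torus that is large compared with the sets involved.

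### 5.1 Two families of windows

**Definition 11.** A ball $B(c,r)$ is *self-forcing* if $O\cap B(c,r)$ forces $B(c,r)$ from $B(c,r-1)$. For an integer $M\ge1$, a site $v$ is *$M$-good* if $B(v-r_1e_1,r_1)$ and $B(v+r_2e_1,r_2)$ are self-forcing for some $r_1,r_2\in\{1,\dots,M\}$. Otherwise $v$ is *$M$-bad*.

Both balls contain $v$ and lie in $B(v,2M)$. Goodness of $v$ therefore depends only on $O\cap B(v,2M)$.

**Proposition 12.** *If $v$ is hidden and every site of $B(v,6M)$ is $M$-good, then $B(v,8M)$ satisfies the Latent LAP Condition for $v$.*

*Proof.* Take $v=0$, and let $B(c_1,r_1)$ and $B(c_2,r_2)$ be its two balls. They intersect only at $0$. So $R_i=B(c_i,r_i-1)$, for $i=1,2$, defines a split in which $S_i$ is the sphere of radius $r_i$ about $c_i$. The forcing requirements for $i=1,2$ hold by definition.

For $i=3$, consider a site $w$ with $4M<\|w\|_1\le4M+2$. It is good, so it lies in a self-forcing ball contained in $B(w,2M)$. That ball avoids $B(0,2M)$, so it lies in $R_3\cap B(0,8M)$. We begin by forcing all these balls.

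Now let $w$ be a white site of $(R_3\cup S)\cap B(0,4M)$ with $|w_2|$ maximal. Let $u=w\pm e_2$, with the sign chosen so that $|u_2|=|w_2|+1$. Both centres have second coordinate zero, so

$$\|u-c_i\|_1=\|w-c_i\|_1+1>r_i\qquad(i=1,2),$$

and $u\in R_3$. The site $u$ and its neighbours other than $w$ lie in $(R_3\cup S)\cap B(0,4M+2)$, and their second coordinates exceed $|w_2|$ in absolute value. They are therefore blue, and $u$ forces $w$. Repeating this step colours all of $S$. ∎

The second family of windows handles a set of any shape, once a collar around it is known.

**Proposition 13.** *Let $U$ be finite, and let $\Gamma$ be the set of sites outside $U$ within distance $2$ of it. If $\Gamma$ is observed, then $U\cup\Gamma$ satisfies the Latent LAP Condition for every hidden $v\in U$.*

*Proof.* Take $v=0$. For a site $w$ put $r(w)=\sum_{i\ge2}|w_i|$, and define

$$R_1=\{w\in U\cup\partial U:\ w_1<-r(w)\},\qquad R_2=\{w\in U\cup\partial U:\ w_1>r(w)\}.$$

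The sets $R_1\cup\partial R_1$ and $R_2\cup\partial R_2$ lie in the closed cones $\{w_1\le-r(w)\}$ and $\{w_1\ge r(w)\}$, which meet only at $0$. Also $-e_1\in R_1$ and $e_1\in R_2$. We thus have a split at $0$ inside $U\cup\Gamma$.

For $i=1$, take a white site $w\in R_1\cup S_1$ with $w_1$ minimal. It is hidden, so it lies in $U$, and hence $u=w-e_1\in R_1$. The site $u$ and its other neighbours lie in $R_1\cup S_1$ and have first coordinate less than $w_1$. So $u$ forces $w$, and we repeat. The case $i=2$ is symmetric.

For $i=3$, take a white site $w\in U\cap(R_3\cup S)$ with $|w_2|$ maximal, and let $u=w\pm e_2$ with $|u_2|=|w_2|+1$. Since $|w_1|\le r(w)$, we have $|u_1|<r(u)$, so $u\in R_3$. The site $u$ and its other neighbours lie in $(R_3\cup S)\cap(U\cup\Gamma)$. Those in $\Gamma$ are observed, and those in $U$ are blue by maximality. So $u$ forces $w$, and we repeat. ∎

### 5.2 Random observation sets

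Let each site belong to $O$ independently with probability $\rho>0$. Call a sequence *negligible* if it decays faster than every inverse power. Constants in this subsection depend on $d$ and $\rho$.

We first study a process that describes forcing along one face of a sphere. Let

$$\Delta_j(t)=\{a\in\mathbb Z_{\ge0}^j:\ a_1+\dots+a_j=t\},$$

and colour each of its points blue independently with probability $\rho$. The *simplex process* repeats the following rule: if $b\in\Delta_j(t-1)$ and all but one of $b+e_1,\dots,b+e_j$ are blue, the remaining point turns blue. Let $f_j(t)$ be the probability that some point stays white. Note that $f_j(t)<1$.

**Proposition 14.** *For each $j\ge1$, the sequence $f_j(t)$ is negligible.*

*Proof.* We have $f_1(t)=0$ for $t\ge1$. Let $j\ge2$ and assume the claim for $j-1$.

For $c\in\mathbb Z_{\ge0}^j$ with $\|c\|_1\le t$, the set $T_c=\{a\in\Delta_j(t):a\ge c\}$ is a translate of $\Delta_j(s)$, where $s=t-\|c\|_1$. If $c_i>0$, the *layer* $T_{c-e_i}\setminus T_c$ is a copy of $\Delta_{j-1}(s+1)$. Consider the rules with $b\ge c-e_i$ and $b_i=c_i-1$. For these, $b+e_i\in T_c$ and the other $j-1$ points lie in the layer. So once $T_c$ is blue, these rules run the $(j-1)$-simplex process on the layer. Call the layer *passable* if that process fills it from its own initial colouring. This has probability $1-f_{j-1}(s+1)$.

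Start from the corner $te_j$ and add the $t$ disjoint layers in direction $j$. Independence gives, for every $t$,

$$1-f_j(t)\ \ge\ \pi_j:=\rho\prod_{s\ge1}\big(1-f_{j-1}(s)\big)>0.$$

Next let $t$ be large and put $s=\lceil\sqrt t\,\rceil$. Consider the sets $T_c$ with

$$c=\big(l(s+1),\ t-s-l(s+1),\ 0,\dots,0\big),\qquad0\le l\le\frac{t-s}{s+1}.$$

These are disjoint translates of $\Delta_j(s)$, and there are between $\sqrt t/2$ and $t$ of them. Independently, each is filled by its own rules with probability at least $\pi_j$. For each of them, fix a sequence of at most $t$ layers that leads to $T_0=\Delta_j(t)$. The whole simplex is filled if one of these sets is filled and all the chosen layers are passable. Hence

$$f_j(t)\le(1-\pi_j)^{\sqrt t/2}+t^2\sup_{s'\ge\sqrt t}f_{j-1}(s'),$$

which is negligible. ∎

**Proposition 15.** *The probability $\eta(M)$ that a given site is $M$-bad is negligible.*

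*Proof.* Suppose $B(0,r)$ is blue, where $r\ge d$. Divide the sphere of radius $r+1$ into *faces* according to the signs $-,0,+$ of the coordinates. A face with $j$ non-zero coordinates is a copy of $\Delta_j(r+1-j)$, through $a_i=|w_i|-1$.

A site $u$ of norm $r$ with the same signs corresponds to a point $b\in\Delta_j(r-j)$. Its neighbours outside $B(0,r)$ are the points $b+e_1,\dots,b+e_j$ of this face, together with sites in faces that have $j+1$ non-zero coordinates. If we treat the faces in decreasing order of $j$, forcing from the sphere of radius $r$ therefore runs the simplex process on each face.

Call a sphere *passable* if each face is filled by the simplex process started from its own observed sites. By Proposition 14, the probability $f(r)$ that a sphere of radius $r>d$ is not passable is negligible, and it is always less than one. A ball $B(c,r)$ is self-forcing if $B(c,d)$ is fully observed and the spheres about $c$ of radii $d+1,\dots,r$ are passable. For every $r\ge d$, this event has probability at least

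$$\pi:=\rho^{|B(0,d)|}\prod_{r'>d}\big(1-f(r')\big)>0.$$

Let $M$ be large and put $s=\lceil\sqrt M\,\rceil$. Consider the centres $v-re_1$, where $r\le M$ is a positive multiple of $3s$. There are at least $\sqrt M/4$ of them, and their balls of radius $s$ are disjoint. Suppose the event above holds up to radius $s$ for one centre, and that all spheres with radii in $(s,M]$ about all the centres are passable. Then $B(v-re_1,r)$ is self-forcing for that centre. The same argument applies in direction $+e_1$, so

$$\eta(M)\le2(1-\pi)^{\sqrt M/4}+2M^2\sup_{r>\sqrt M}f(r).\qquad∎$$

### 5.3 Identifiability and learning

**Theorem 16 (Identifiability at every density).** *Let $d\ge2$ and $\rho>0$. Almost surely, $O\subseteq\mathbb Z^d$ has the following property. Let $p$ be a Gibbs measure of any non-degenerate pairwise model, and let $p'$ be a Gibbs measure of any pairwise model with the same number of states. If $p$ and $p'$ agree on $O$, then they coincide after a permutation of the states at each hidden site.*

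*Moreover, the conditional law at each site is determined, up to these permutations, by the observed marginal in a finite window that depends only on $O$.*

*Proof.* The probability that $B(v,6M)$ contains an $M$-bad site is at most $(13M)^d\eta(M)$, which tends to zero. By Proposition 12 and countability, almost surely every hidden site has a finite window that satisfies the Latent LAP Condition. This event does not involve the model.

For a finite set $Q$, apply Theorem 8 to the union of $Q$ and the windows of its hidden sites. Taking $Q=\mathcal N[u]$ proves the second claim. Taking $Q=B(0,r)$ gives, for each $r$, permutations under which $p$ and $p'$ agree on $B(0,r)$. Each site has finitely many permutations, so along a diagonal subsequence they stabilise at every site. Under the limiting permutations all finite marginals agree. ∎

For the algorithm we work on the torus $(\mathbb Z/\ell\mathbb Z)^d$, which has $n=\ell^d$ sites. Using Proposition 12 at every site would require $M$ to grow with $n$, and Theorem 9 would no longer give a polynomial bound. We instead keep $M$ fixed and treat the exceptional regions in a second stage.

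**Theorem 17 (Learning at every density).** *Fix $d\ge2$, $\rho>0$, $0<\alpha\le\beta$ and $\tau>0$. There are a constant $C$ and an algorithm such that, for $n\ge C$ and with probability at least $1-C/n$ over $O$, the following hold for all $\theta\in\Theta(\alpha,\beta)$ and all $\varepsilon,\zeta\in(0,\frac12)$.*

*(a) Given $N\ge n^C\varepsilon^{-2}\log(1/\zeta)$ samples of $\mathbf x_O$, the algorithm runs in time $n^CN$. With probability at least $1-\zeta$, its output satisfies $\|\hat\theta-\theta^\sigma\|_\infty\le\varepsilon$ for some signs $\sigma$ equal to $1$ on $O$.*

*(b) Given $N\ge C\varepsilon^{-2}\log(n/\zeta)$ samples, its first stage runs in time $CnN$. It gives the same guarantee for the parameters at a set of at least $(1-\tau)n$ sites, and this set depends only on $O$. The estimates at each such site use only observations within distance $C$ of it.*

*Proof.* By Proposition 15 we can fix $M$ so that $\eta=\eta(M)$ satisfies

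$$(57M)^{2d}\eta\le e^{-1},\qquad(15M)^d\eta\le\tau/2.$$

Let $D$ be the set of $M$-bad sites, and let $W$ be the set of sites within distance $9M$ of $D$. Join two sites of $W$ if their distance is at most $2$, and call the resulting components *islands*.

*The geometry of $O$.* The number of sites within distance $7M$ of $D$ has mean at most $\tau n/2$. It is a sum of indicators with a bounded range of dependence, so its variance is $O(n)$. By Chebyshev's inequality it is at most $\tau n$, except with probability $O(1/n)$.

Given an island $U$, let $I$ be a maximal subset of $D\cap U$ whose pairwise distances exceed $4M$. Every site of $U$ is within distance $13M$ of $I$. Hence $|U|\le(27M)^d|I|$, and $I$ is connected in the graph that joins sites at distance at most $28M$. This graph has degree at most $(57M)^d$. By walking around a spanning tree, we see that it has at most $n(57M)^{2dj}$ connected subsets of size $j$.

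Sites at pairwise distances greater than $4M$ are bad independently. So the probability that some island has $|I|\ge j$ is at most $ne^{-j}$. Taking $j=\lceil2\log n\rceil$, all islands have $O(\log n)$ sites, except with probability $1/n$. For large $n$, an island and its bounded neighbourhood can then be regarded as a subset of $\mathbb Z^d$.

Fix an $O$ with both properties. The bad sites, their islands and all forcing sequences can be found by running the forcing rule on bounded balls.

*Sampling error.* We will use the empirical marginals on at most $3n$ sets of observed sites. For a set of size $m$, Hoeffding's inequality bounds the probability of an $\ell_1$ error greater than $\delta$ by

$$2^{m+1}\exp(-2N\delta^2/4^m).\tag{6}$$

Assume for now that all these errors are at most $\delta$.

*Stage 1.* For each hidden $v$ at distance more than $6M$ from $D$, run Theorem 9 with $Q=\{v\}$ and $\mathcal A=B(v,8M)$. This is valid by Proposition 12, and it fixes a sign $\sigma^{(1)}_v$. Put $\sigma^{(1)}=1$ at all other sites.

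For each $u$ at distance more than $7M$ from $D$, run Theorem 9 with $Q=\mathcal N[u]$ and $\mathcal A=B(u,9M)$. This window contains $B(v,8M)$ for every $v\in Q$. The sub-problem can thus repeat the reference runs itself and align its signs with $\sigma^{(1)}$ by Remark 10. It then reads off the parameters at $u$ from (2). If an edge is estimated twice, keep either value.

The windows have bounded size and the probabilities in (2) are bounded below. So for $\delta$ below a constant, these estimates are within $O(\delta)$ of $\theta^{\sigma^{(1)}}$. Taking $\delta$ to be a small constant multiple of $\varepsilon$ in (6) proves (b). The running time is dominated by tabulating the local marginals.

*Stage 2.* Let $U$ be an island, and let $\Gamma$ be its collar as in Proposition 13. By the definition of islands, $\Gamma$ is disjoint from $W$. Each $w\in\Gamma$ is therefore good, and it lies in a self-forcing ball inside $B(w,2M)$. Every site of that ball is at distance more than $7M$ from $D$, so its parameters were estimated in Stage 1.

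Let $B_0$ consist of the observed sites in $U$ and in these balls. Concatenate the forcing sequences of the balls, dropping redundant steps. This gives $t=O(\log n)$ steps from $B_0$ to a set $B_t$ of size $O(\log n)$ that contains

$$O'=\Gamma\cup(O\cap U).$$

Under the model $\theta^{\sigma^{(1)}}$, Proposition 6 gives

$$p(\mathbf x_{O'}=z)=\mathbb E\big[\Phi\,1\{\mathbf x_{O'}=z\}\big],$$

where the function on the right depends only on observed spins. Compute $\Phi$ from the Stage 1 estimates, which satisfy the bounds defining $\Theta(\alpha/2,2\beta)$ when $\delta$ is small. Replace the expectation by the empirical mean. By Proposition 6, the resulting table has $\ell_1$ error at most

$$2^{|O'|}\big(\kappa^t\delta+t\kappa^t\,O(\delta)\big)=n^{O(1)}\delta.$$

Now treat $O'$ as the observed set. By Proposition 13, the window $U\cup\Gamma$ satisfies the Latent LAP Condition for every hidden $v\in U$. For each such $v$, run Theorem 9 on our table with $Q=\{v\}$, which fixes a new reference sign for $v$. For each $u\in U$, run it on the same table with $Q=\mathcal N[u]$, align the signs by Remark 10, and apply (2).

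Every run starts from the same table and has $m=O(\log n)$ and $|Q|\le2d+1$. Errors therefore do not accumulate across the island. Each estimate has error $n^{O(1)}\delta$ and takes time $n^{O(1)}\mathrm{polylog}(1/\delta)$.

*Assembly.* Let $\sigma$ consist of the Stage 2 signs on $W$ and the Stage 1 signs elsewhere. Use Stage 2 for the fields in $W$ and the edges that meet $W$, and Stage 1 for all other parameters. An edge that leaves an island ends in its collar, where Stage 2 kept the Stage 1 signs. All estimates thus refer to the same $\theta^\sigma$.

Finally take $\delta=\varepsilon n^{-C'}$ for a large constant $C'$. This meets all the smallness requirements above and makes every error at most $\varepsilon$. Equation (6), with $m=O(\log n)$, gives the sample size in (a). ∎

If the sensors can be placed by design, the second stage is unnecessary.

**Corollary 18.** *Fix $L\ge2$, let $L$ divide $\ell$, and observe the sites whose first coordinate is $0$ or $1$ modulo $L$. This set has density $2/L$, and the guarantee of Theorem 17(b) holds for all parameters, with $C$ depending on $d$, $L$, $\alpha$ and $\beta$.*

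*Proof.* Consider a ball whose centre has first coordinate divisible by $L$. Its central slice and one adjacent slice, both orthogonal to $e_1$, are observed. Working outwards slice by slice, each remaining site is forced by its neighbour in direction $\pm e_1$ towards the central slice. The ball is thus self-forcing, so every site is $L$-good. Stage 1 with $M=L$ then covers the whole torus. ∎

**Remark 19.** For random $O$ with $\rho<1$, logarithmically many samples cannot suffice for all parameters. With high probability some ball $B(v,r)$ with $r=c(\log n)^{1/d}$ is entirely hidden. If $2d\tanh\beta<1$, Dobrushin's comparison theorem [22, Chapter 8] shows that the conditional mean of $x_v$ varies by at most $2(2d\tanh\beta)^r$ over configurations outside this ball. Changing $h_v$ from $0$ to $\beta$ multiplies the observed law by

$$\frac{\mathbb E[e^{\beta x_v}\mid\mathbf x_O]}{\mathbb E[e^{\beta x_v}]}=1\pm e^{-\Omega(r)}.$$

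Detecting this change therefore takes $\exp(\Omega((\log n)^{1/d}))$ samples.

## 6 Conclusion

The Latent LAP Condition lets a local marginal determine hidden nodes together with their parameters. On lattices it holds around every hidden site at every positive density of random observations. This gives identifiability for all non-degenerate pairwise models and polynomial-time learning for Ising models, however small the fixed observed fraction.

The constants in our proof, including the exponent in Theorem 17(a), grow very rapidly as $\rho$ decreases, and we do not claim that the estimator is practical. We also assume that the lattice and the sensor positions are known. Sparse sublattices, on which forcing never starts, are not covered. It remains open whether they identify the model, and whether all parameters can be learned from a random observed set in time $n^{1+o(1)}$.
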